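\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Exact sampling of finite smoothing and Gibbs distributions from bounded unbiased weight estimates, at a cost governed by Fisher information}
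\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an exact sampler for every finite distribution whose probabilities are proportional to known constants times products of at most $n$ distinct weights among $p_1,\dots,p_D\in(0,1]$. The weights are available only through independent unbiased estimates with values in $[0,1]$. Let $\cI$ be the largest eigenvalue of the Fisher information of $\log p$, maximized over the weights within a factor $\rme$ of $p$, and let $\cI_D=\cI+\log D$. With no prior knowledge of $p$, the sampler draws on average $\mathcal{O}(\cI_D\log(2+n/\cI_D)/p_e)$ estimates of $p_e$. For binary estimates and weights at most $1/6$, the factor $\cI$ cannot be improved uniformly on this neighbourhood, and an example shows that the logarithmic factor is necessary for the largest number of draws. The running time is polynomial, apart from the draws, when the model with known weights is tractable and $\cI$ is replaced by an efficiently computable upper bound. The results apply to partially observed diffusions with gradient drift, unit diffusion coefficient and bounded Girsanov potential, restricted to $N$ points at each of $n+1$ times. An exact smoothing path then requires $\mathcal{O}(n)$ estimates of each transition density without any mixing assumption, and $\mathcal{O}(\log(2n)\log(nN))$ when the point clouds have bounded diameter.
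\end{abstract}

\section{Introduction}
This paper studies how many unbiased estimates are needed to replace unknown densities in a sampling algorithm without changing the law of its output. The question arises in the smoothing of partially observed stochastic differential equations (SDE). Their transition densities are rarely explicit, but for an important class of models they have bounded, nonnegative and unbiased estimators \cite{BPRF,FPR}.

The starting point is Lemma~1 of Gloaguen, Etienne and Le Corff \cite{GEL}. To draw an index with probability proportional to \emph{one} unknown density, it is enough to run an accept-reject procedure with a fresh estimate at each trial. This yields a version for SDE of the online smoother of \cite{OW}, see \cite{GLO,DC} for later developments. The same procedure is called the Bernoulli race in \cite{DHKN} and is used for resampling in \cite{SDD}. As noted in \cite{GEL}, the argument does not carry over to forward filtering backward smoothing, which involves ratios of functions of the densities. Even on a finite set of particles, the probability of a path is a product of $n$ unknown densities divided by a sum of exponentially many such products. Plugging estimates into this ratio introduces a bias, while an accept-reject procedure on whole paths has a cost exponential in $n$.

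Comparing an estimate in $[0,1]$ with a uniform variable produces a coin, so this is a Bernoulli factory problem \cite{KO,NP}. General constructions for rational functions are given in \cite{MP,MLNW}. The closest to ours is the dice enterprise of \cite{MLNW}, which also uses coupling from the past. It is efficient for log-concave families with one unknown parameter, but its bound for several parameters is exponential in the degree. The tails attainable for a fixed function are related to polynomial approximation in \cite{Taylor}. Polynomial costs have been obtained for two specific problems: the choice between two products of $n$ factors in Barker's algorithm \cite{SG}, and the sampling of a vertex of a polytope whose \emph{marginals} are the biases of the coins \cite{NPS,PN}. Perfect samplers on path space are proposed in \cite{ACDR,LDL} for models whose dynamics can be simulated and whose potentials can be evaluated. On the side of lower bounds, the sequential Cram\'er--Rao inequality \cite{Wolf} gives the right order for some factories with a single coin \cite{Huber16,Mendo}. To our knowledge, it was not known whether this bound can be approached for general distributions built on many coins.

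We answer this question for all distributions of the form
\begin{equation}
\label{eq:target}
\mu_p(a)\propto c_a\prod_{e=1}^Dp_e^{a_e}\,,\qquad a\in\cA\subset\{0,1\}^D\,,
\end{equation}
where the $c_a$ are known, each $a$ has at most $n$ nonzero entries, and $p_e\in(0,1]$ is the bias of a coin. The Fisher information of $\log p$ is the covariance matrix of $a$. Let $\cI$ be the supremum of its norm over the weights within a factor $\rme$ of $p$, and $\cI_D=\cI+\log D$. Our main result (Theorem~\ref{th:main}) is that $\mu_p$ can be sampled exactly with
\[
\mathcal{O}\left(\frac{\cI_D}{p_e}\log\Big(2+\frac{n}{\cI_D}\Big)\right)
\]
tosses of coin $e$ on average. When the biases are at most $1/6$, any exact sampler needs at least a constant times $\cI/p_e$ tosses of some coin $e$, somewhere in this neighbourhood. For such biases, a variant of our sampler competes with every exact sampler: its total cost is at most $\mathcal{O}(\log(2n))$ times the sum of the competitor's worst-case costs per coin on the neighbourhood, each increased by $(\log D)/p_e$. Finally, the Cram\'er--Rao bound is not always attainable. Theorem~\ref{th:log} exhibits chains with two states for which the factor $\log(2+n/\cI)$ is necessary for the largest number of tosses of a coin.

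For a path distribution, $\cI$ is at most $n$ and is bounded when the chain is uniformly mixing. In the latter case a polylogarithmic number of estimates per transition is enough for an exact draw, although so few estimates do not determine the weight of a path within any polynomial factor.

The proof has three ingredients. The first is a plug-in step which leaves $\mu_p$ exactly invariant, because the coins used by the current state are credited with one extra head. It is in the spirit of conditional particle filters \cite{ADH}, of the penalty method \cite{CD} and of Poisson minibatching \cite{ZD}, and it uses the Gamma estimator of \cite{Huber17}. The second is that a covariance bound makes the noise in this step locally log-concave. This idea comes from stochastic localization and proximal sampling \cite{ES,CE,LST}, where covariance bounds, like spectral independence \cite{ALO}, control the mixing of chains with known parameters. The third is a coupling of all initial states, built on synchronous Langevin moves \cite{Eberle}, whose coalescence can be certified without knowing $p$. Coupling from the past \cite{PW} then gives an exact draw.

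The samplers are defined in Section~\ref{sec:algo}. Upper and lower bounds on their cost are stated in Section~\ref{sec:results}, and Section~\ref{sec:examples} applies them to diffusions and to spanning trees. Appendix~\ref{sec:proofs} contains the proofs.

\section{The exact sampling algorithms}
\label{sec:algo}
Let $D\ge2$, let $\cA\subset\{0,1\}^D$ be such that $n=\max_{a\in\cA}\sum_ea_e\ge1$, and let $(c_a)_{a\in\cA}$ be known positive numbers. For $w\in[0,\infty)^D$, write
\[
w^a=\prod_{e:\,a_e=1}w_e\,,\qquad Z(w)=\sum_{a\in\cA}c_aw^a\,,\qquad \mu_w(a)=\frac{c_aw^a}{Z(w)}\quad\text{if }Z(w)>0\,.
\]
Scalar functions act on vectors coordinatewise, $\one=(1,\dots,1)$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the associated operator norm. Let $F(y)=\log Z(\rme^y)$ for $y\in\R^D$. Then $\nabla F(y)\in[0,1]^D$ is the mean of $\mu_{\rme^y}$, and $\nabla^2F(y)=\Sigma(\rme^y)$, where $\Sigma(w)$ is the covariance matrix of $\mu_w$. Note that $\|\Sigma(w)\|\le\operatorname{tr}\Sigma(w)\le n\le D$.

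The target is $\mu_p$, where $p\in(0,1]^D$ is unknown. We write $\pmin=\min_ep_e$ and work throughout under the following assumption.
\begin{itemize}
\item[{\bf A1}] For each $e$, one can draw random variables in $[0,1]$ with mean $p_e$. All the draws are independent.
\end{itemize}
A \emph{toss} of coin $e$ consists of one draw, and gives a head if this draw exceeds an independent uniform variable on $[0,1]$. An \emph{exact sampler} is a randomized algorithm which has access to $p$ only through tosses and which, for every $p\in(0,1]^D$, stops almost surely with an output distributed as $\mu_p$. Its number of tosses of coin $e$ is denoted by $\sN_e$. Upper bounds therefore hold for all estimators satisfying A1, and lower bounds apply to binary estimators.

The next assumption is used only in statements on running times. In these statements, real arithmetic, elementary functions and standard random variables have unit cost.
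\begin{itemize}
\item[{\bf A2}] Routines are available which, for a known $w\in[0,\infty)^D$, evaluate $Z(w)$ and, if $Z(w)>0$, sample from $\mu_w$.
\end{itemize}
These routines also provide $\nabla F$, since $\partial_eF(\log w)=1-Z(w')/Z(w)$, where $w'$ is $w$ with coordinate $e$ set to zero.

If coin $e$ is tossed at the points of a Poisson process of rate one, its heads form a Poisson process of rate $p_e$. A variable with law $\mathrm{Poisson}(mp_e)$ is thus obtained with $m$ tosses on average. Likewise, a variable with law $\mathrm{Gamma}(\kappa,p_e)$, of integer shape $\kappa$ and rate $p_e$, is obtained by waiting for $\kappa$ heads, with $\kappa/p_e$ tosses on average.

\begin{lemma}
\label{lem:invariance}
Each of the following transitions $a\mapsto a'$ leaves $\mu_p$ invariant.
\begin{enumerate}[(i)]
\item For a fixed $m>0$, draw independently $S_e\sim\mathrm{Poisson}(mp_e)$, then $a'\sim\mu_{(S+a)/m}$.
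\item For fixed integers $k_e\ge1$, draw independently $t_e\sim\mathrm{Gamma}(k_e+1-a_e,p_e)$, then $a'\sim\mu_{k/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Both samplers use coupling from the past \cite{PW} in the following form. Independent random maps $\Phi_0,\Phi_1,\dots$ from $\cA$ to $\cA$ are generated, and each may be \emph{flagged} on the basis of its own random variables. Assume that the kernel $\PP(\Phi_j(a)=\cdot)$ leaves $\mu_p$ invariant for each $j$, that a flagged map is constant, and that the index $G$ of the first flagged map is almost surely finite. Then, for any $a\in\cA$,
\begin{equation}
\label{eq:cftp}
\Phi_0\circ\Phi_1\circ\dots\circ\Phi_G(a)\sim\mu_p\,.
\end{equation}
Indeed, if $a^\star\sim\mu_p$ is independent of the maps, $\Phi_0\circ\dots\circ\Phi_j(a^\star)$ has law $\mu_p$ for all $j$ and equals the left-hand side of \eqref{eq:cftp} as soon as $j\ge G$. Each map has to be evaluated at one point only.

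\subsection*{A sampler based on Poisson counts}
The \emph{count sampler} is \eqref{eq:cftp} with $\Phi_j$ given by Algorithm~\ref{alg:count} for $m=2^j$. It proposes a state after giving an extra head to \emph{every} coin, which dominates all the possible current states at once. A domination argument of this kind is used for particle Gibbs in \cite{ACDR}.

\begin{algorithm}[ht]
\caption{One random map $\Phi$ of the count sampler}
\label{alg:count}
\begin{algorithmic}
\STATE Use the coins to draw $S_e\sim\mathrm{Poisson}(mp_e)$ for $1\le e\le D$.
\STATE Draw $b\sim\mu_{(S+\one)/m}$ and $U$ uniform on $[0,1]$.
\STATE Flag the map if $U<S^b/(S+\one)^b$.
\STATE To evaluate $\Phi(a)$: return $b$ if $U<(S+a)^b/(S+\one)^b$, and otherwise return a new draw from $\mu_{(S+a)/m}$.
\end{algorithmic}
\end{algorithm}

\subsection*{A sampler based on waiting times}
The second sampler adapts to the Fisher information. An \emph{envelope} is a measurable function $\sL:\R^D\to[1,2n]^D$ such that
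\begin{equation}
\label{eq:envelope}
\nabla^2F(y)\preceq\diag\sL(z)\qquad\text{whenever }|y-z|_\infty\le1/2\,.
\end{equation}
This condition involves only the known coefficients $c_a$, and $\sL=n\one$ always satisfies it.

Let $k_0=\lceil C_0\log D\rceil$, where $C_0$ is an absolute constant fixed in Lemma~\ref{lem:event}. It is large enough that $k_0\ge500$. Each map begins with a new \emph{pilot} estimate of $\log p$,
\[
\bar z_e=\log(k_0/\bar\tau_e)\,,\qquad\bar\tau_e\sim\mathrm{Gamma}(k_0,p_e)\,,
\]
from which the following parameters are computed:
\begin{equation}
\label{eq:param}
\begin{gathered}
k_e=k_0+\lceil10\,\sL_e(\bar z)\rceil\,,\qquad K_e=2k_e+1\,,\qquad K=\diag(K_1,\dots,K_D)\,,\\
s=\sum_{e=1}^DK_e\,,\qquad h=s^{-16}\,,\qquad R=s^{17}\,,\\
\vartheta=n/\min_eK_e\,,\qquad J=\min\{j\ge0:3^j\ge200\,\vartheta\}\,.
\end{gathered}
\end{equation}
For $\iota\in\{0,1\}$, let $\gamma_e^\iota$ be the law of $\log((1-B)/B)$ with $B\sim\mathrm{Beta}(k_e+1-\iota,k_e+\iota)$. By a change of variables, its density is
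\begin{equation}
\label{eq:gamma}
v\mapsto\frac{\exp\{\iota v-\psi_e(v)\}}{\mathrm{B}(k_e,k_e+1)}\,,\qquad\psi_e(v)=K_e\log(1+\rme^v)-k_ev\,.
\end{equation}
The normalizing Beta function does not depend on $\iota$. Let $\chi(v)=\log((1+\rme^v)/2)$, which is $1$-Lipschitz and vanishes at zero.

Given a potential $\cU$ on $\R^D$, a \emph{Langevin move} driven by $(\xi,U)$ proposes
\[
v'=v-hK^{-1}\nabla\cU(v)+\sqrt{2h}\,K^{-1/2}\xi
\]
and accepts $v'$ if $U$ does not exceed the Metropolis--Hastings ratio for the density proportional to $\rme^{-\cU}$. This density is left invariant when $\xi$ is standard Gaussian and $U$ is uniform.

The \emph{common variables} of the map are drawn independently given the pilot. For $0\le j\le J$, $1\le e\le D$, $\iota\in\{0,1\}$ and $1\le i\le R$, they are
\begin{gather*}
z^j_e=\log(2k_e/\tau^j_e)\quad\text{with}\quad\tau_e^j\sim\mathrm{Gamma}(K_e,p_e)\,,\\
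V_e^{j,\iota}\sim\gamma_e^\iota\,,\qquad\xi^{j,i}\sim\mathcal{N}(0,I_D)\,,\qquad U^{j,i}\ \text{uniform on }[0,1]\,.
\end{gather*}
Only the pilot and the $\tau^j_e$ require tosses. A \emph{run} from $a\in\cA$ performs the following steps for $j=0,\dots,J$, and returns $y^J$.
\begin{enumerate}[(i)]
\item If $j=0$, set $a^0=a$ and $f_0(v)=\langle a,v\rangle$. If $j\ge1$, draw $a^j\sim\mu_{\exp(y^{j-1})}$ with randomness private to the run, and set $f_j(v)=F(y^{j-1}+v)$.
\item Starting from $(V_e^{j,a^j_e})_{1\le e\le D}$, apply $R$ Langevin moves driven by $(\xi^{j,i},U^{j,i})_{1\le i\le R}$, with potential $\cU_j(v)=\sum_e\psi_e(v_e)-f_j(v)$. Call the result $v^j$.
\item Set $y^j=z^j+\chi(v^j)$.
\end{enumerate}
Without the Langevin moves, a run simply iterates the transition of Lemma~\ref{lem:invariance}(ii). The moves do not change its law. Their role is to bring together the runs started from different states.

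Let $\cE$ be the event that, for all $j$, $e$, $\iota$ and all $0\le l<i\le R$,
\begin{align}
&|z_e^j-\bar z_e|\le1/4\,,\qquad|V_e^{j,\iota}|\le1/32\,,\label{eq:E1}\\
&|\xi^{j,i}|\le s\,,\qquad U^{j,i}\le1-s^{-19}\,,\label{eq:E2}\\
&\sqrt{2h/K_e}\,\Big|\sum_{u=l+1}^i\xi_e^{j,u}\Big|\le\frac1{16}+\frac{(i-l)h}{160}\,.\label{eq:E3}
\end{align}
This event can be checked from the pilot and the common variables, without knowing $p$.

\begin{lemma}
\label{lem:contraction}
On $\cE$, the outputs $y$ and $y^\circ$ of any two runs satisfy $|\langle y-y^\circ,b\rangle|\le1/20$ for all $b\in\cA$, whatever their initial states and private randomness.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

The \emph{waiting time sampler} is \eqref{eq:cftp} with independent copies of the map of Algorithm~\ref{alg:wait}.

\begin{algorithm}[ht]
\caption{One random map $\Phi$ of the waiting time sampler}
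\label{alg:wait}
\begin{algorithmic}
\STATE Draw the pilot, compute \eqref{eq:param} and draw the common variables.
\STATE Perform a run from a fixed element of $\cA$, with output $y^\circ$.
\STATE Draw $b\sim\mu_{\exp(y^\circ)}$ and $U$ uniform on $[0,1]$.
\STATE Flag the map if $\cE$ holds and $U<\rme^{-1/10}$.
\STATE To evaluate $\Phi(a)$: perform a run from $a$, with output $y$. Return $b$ if $\cE$ holds and $U<\exp\{\langle y-y^\circ,b\rangle-1/20\}$, and otherwise return a new draw from $\mu_{\exp(y)}$.
\end{algorithmic}
\end{algorithm}

\section{Complexity results}
\label{sec:results}
Below, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\begin{proposition}
\label{prop:count}
The count sampler is exact, and $\E_p[\sN_e]\le42\,n/\pmin$ for all $p\in(0,1]^D$ and all $e$. It never evaluates $Z$, and it draws on average at most $C\log(2n/\pmin)$ samples from distributions $\mu_w$ with known $w$.
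\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Let $\cV(p)=\{z\in\R^D:|z-\log p|_\infty\le1/100\}$.

\begin{proposition}
\label{prop:wait}
For every envelope $\sL$, the waiting time sampler is exact and, for all $p\in(0,1]^D$,
\begin{equation}
\label{eq:total}
\sum_{e=1}^D\E_p[\sN_e]\le C\log(2n)\sup_{z\in\cV(p)}\sum_{e=1}^D\frac{\sL_e(z)+\log D}{p_e}\,.
\end{equation}
If $\sL(z)=\lambda(z)\one$ and $\lambda_D=\log D+\sup_{\cV(p)}\lambda$, then for all $e$,
\begin{equation}
\label{eq:scalar}
\max\Big\{p_e\,\E_p[\sN_e]\,,\ \pmin\,\E_p\big[\max_{e'}\sN_{e'}\big]\Big\}\le C\lambda_D\log\Big(2+\frac n{\lambda_D}\Big)\,.
\end{equation}
On average, the sampler evaluates $\sL$ at most twice. Under A2, apart from $\mathcal{O}(1)$ operations per toss, its expected number of other operations and calls is bounded by a fixed polynomial in $D$.
\end{proposition}
\begin{proof}
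See Appendix~\ref{sec:proofs}.
\end{proof}

The benchmark is the sequential Cram\'er--Rao inequality of \cite{Wolf}, which takes the following form here.

\begin{lemma}
\label{lem:CR}
For every exact sampler and every $p\in(0,1)^D$ at which the $\E_p[\sN_e]$ are finite,
\[
\Sigma(p)\preceq\diag\left(\frac{p_e\,\E_p[\sN_e]}{1-p_e}\right)_{1\le e\le D}\,.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Define $\cB(p)=\{w\in(0,\infty)^D:|\log w-\log p|_\infty\le1\}$ and
\[
\cI(p)=\sup_{w\in\cB(p)}\|\Sigma(w)\|\,,\qquad\cI_D(p)=\cI(p)+\log D\,.
\]
If $p\in(0,1/6]^D$, then $\cB(p)\subset(0,1/2)^D$.

\begin{theorem}
\label{th:main}
The following statements hold for every $\cA$ and every $(c_a)_{a\in\cA}$.
\begin{enumerate}[(i)]
\item There is an exact sampler such that, for all $p\in(0,1]^D$ and all $e$,
\[
\max\Big\{p_e\,\E_p[\sN_e]\,,\ \pmin\,\E_p\big[\max_{e'}\sN_{e'}\big]\Big\}\le C\,\cI_D(p)\log\Big(2+\frac n{\cI_D(p)}\Big)\,.
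\]
\item Every exact sampler satisfies, for all $p\in(0,1/6]^D$,
\[
\sup_{w\in\cB(p)}\max_e\,w_e\,\E_w[\sN_e]\ge\cI(p)/2\,.
\]
\item There is an exact sampler such that, for every other exact sampler with numbers of tosses $\sN'_e$, and for all $p\in(0,1/6]^D$,
\[
\sum_{e=1}^D\E_p[\sN_e]\le C\log(2n)\sum_{e=1}^D\Big(\sup_{w\in\cB(p)}\E_w[\sN'_e]+\frac{\log D}{p_e}\Big)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

The samplers in (i) and (iii) are waiting time samplers with optimized envelopes. These envelopes need not be computable in polynomial time, so Theorem~\ref{th:main} is a statement on the number of tosses. Proposition~\ref{prop:wait} gives a polynomial running time for efficiently computable envelopes, such as those of Section~\ref{sec:examples}.

To see that the logarithm in (i) is needed, let $n=M\ell$ and $D=2n$. Divide the coins into $M$ blocks, each made of two \emph{lanes} of $\ell$ coins. An element of $\cA$ selects one lane in each block, and $c_a=1$. This is a chain with two states which may change its state every $\ell$ steps. The matrix $\Sigma(w)$ is block diagonal, with blocks $\alpha(1-\alpha)uu^\top$, where $\alpha$ is the probability of the first lane and $u\in\{-1,1\}^{2\ell}$. Hence $\cI(p^\circ)=\ell/2$ for $p^\circ=\one/6$.

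\begin{theorem}
\label{th:log}
For all integers $M,\ell\ge1$, every exact sampler for this model satisfies
\[
\sup_{w\in\cB(p^\circ)}\E_w\big[\max_e\sN_e\big]\ge c\,\ell\log(2+n/\ell)\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

When $\ell\ge\log n$, this matches Theorem~\ref{th:main}(i) up to an absolute constant. The case $M=1$ also shows that the order $n$ in Proposition~\ref{prop:count} cannot be improved in general: Lemma~\ref{lem:CR}, applied to the vector $u$, gives $\sum_e\E_{p^\circ}[\sN_e]\ge5n^2$ for $2n$ coins.

\section{Applications}
\label{sec:examples}

\subsection*{Partially observed diffusions and the SINE model}
Consider the solution in $\R^d$ of
\[
\rmd X_t=\nabla A(X_t)\,\rmd t+\rmd W_t\,,
\]
observed with noise at times $0,\Delta,\dots,n\Delta$. Assume that $A$ is twice continuously differentiable, that the solution does not explode, and that the Girsanov potential $\phi=(|\nabla A|^2+\triangle A)/2$ takes its values in a known interval $[\phi_-,\phi_+]$. Put $\kappa=\Delta(\phi_+-\phi_-)$. The transition density factorizes as $q=\rho\,p$, where
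\begin{align*}
\rho(x,x')&=(2\pi\Delta)^{-d/2}\exp\Big\{-\frac{|x'-x|^2}{2\Delta}+A(x')-A(x)-\Delta\phi_-\Big\}\,,\\
p(x,x')&=\E\Big[\exp\Big\{-\int_0^\Delta(\phi(\mathsf{w}_t)-\phi_-)\,\rmd t\Big\}\Big]\in[\rme^{-\kappa},1]\,,
\end{align*}
and $\mathsf{w}$ is a Brownian bridge from $x$ to $x'$. The Poisson estimator of $p(x,x')$ is unbiased, lies in $[0,1]$, and evaluates the bridge at $\kappa$ points on average \cite{BPRF,FPR,GEL}. For the SINE model $\rmd X_t=\sin(X_t-\theta)\rmd t+\rmd W_t$, one may take $\kappa=9\Delta/8$.

For $0\le k\le n$, fix $N\ge2$ points $x_k^1,\dots,x_k^N$ and known positive numbers $\omega_k^1,\dots,\omega_k^N$. Typically $\omega_k^i$ is the likelihood of observation $k$ at $x_k^i$, divided by the density from which this point was drawn. The smoothing distribution on these points is
\begin{equation}
\label{eq:trellis}
\PP(I_{0:n}=i_{0:n})\propto\prod_{k=0}^n\omega_k^{i_k}\prod_{k=0}^{n-1}q\big(x_k^{i_k},x_{k+1}^{i_{k+1}}\big)\,.
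\end{equation}
When $q$ is known, it is the law produced by forward filtering and backward sampling on a grid, in an independent particle filter \cite{LZCC} or in an embedded hidden Markov model \cite{NBR}. Identifying a path with the indicator of its $n$ transitions puts \eqref{eq:trellis} in the form \eqref{eq:target}, with $D=nN^2$ and one coin of bias $p(x_k^i,x_{k+1}^j)$ for each $e=(k,i,j)$. The forward-backward recursions provide A2 in $\mathcal{O}(nN^2)$ operations.

By Proposition~\ref{prop:count}, the count sampler draws exactly from \eqref{eq:trellis} with at most $42\,\rme^\kappa n$ estimates per transition and $\mathcal{O}(\kappa+\log(2n))$ forward-backward passes, on average. This holds for all points and all observations. Under mixing, the next lemma gives a much smaller number of estimates. For $w\in(0,\infty)^D$, let $Q_k(i,j)=\rho(x_k^i,x_{k+1}^j)\,w_{(k,i,j)}$ and
\[
\varepsilon(w)=\min_{k,i,i',j,j'}\frac{Q_k(i,j)\,Q_k(i',j')}{Q_k(i,j')\,Q_k(i',j)}\in(0,1]\,.
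\]

\begin{lemma}
\label{lem:mixing}
For the model \eqref{eq:trellis}, $\|\Sigma(w)\|\le5/\varepsilon(w)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Changing each $\log w_e$ by at most $1/2$ changes $\varepsilon(w)$ by a factor at most $\rme^2$. Therefore $\lambda(z)=\min\{n,5\rme^2/\varepsilon(\rme^z)\}$ defines an envelope, which is computable in polynomial time. Suppose that each cloud $\{x_k^1,\dots,x_k^N\}$ has diameter at most $\delta$. The terms in $A$ cancel in the ratio defining $\varepsilon$, and the Gaussian terms give $\exp\{\langle x_k^i-x_k^{i'},x_{k+1}^j-x_{k+1}^{j'}\rangle/\Delta\}$. Hence $\varepsilon(p)\ge\exp\{-\delta^2/\Delta-2\kappa\}$. By \eqref{eq:scalar}, the waiting time sampler draws exactly from \eqref{eq:trellis}, in expected polynomial time for fixed $\kappa$, with at most
\[
C\rme^{\kappa}\big(\rme^{\delta^2/\Delta+2\kappa}+\log(nN)\big)\log(2n)
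\]
estimates of each transition density on average. This bound depends neither on the observations nor on the locations of the clouds. The algorithm with known densities uses one evaluation per transition.

\subsection*{Spanning trees}
If $\log Z$ is concave on $(0,\infty)^D$, the identity
\[
\Sigma(w)=\diag(w)\,\nabla^2\log Z(w)\,\diag(w)+\diag\big(\nabla F(\log w)\big)
\]
shows that $\Sigma(w)\preceq I_D$, so that $\sL=\one$ is an envelope. This applies to the spanning trees of a connected graph with $n+1$ vertices and $D$ edges, with $c_a=1$. By the matrix-tree theorem, $Z(w)$ is then the determinant of a positive definite matrix which is linear in $w$, and A2 holds at polynomial cost. A spanning tree with probability proportional to the product of its unknown edge weights can thus be sampled exactly with at most $C\log D\log(2n)/p_e$ tosses of coin $e$ on average, and polynomial additional work.

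\section{Conclusions}
For every distribution of the form \eqref{eq:target}, independent bounded unbiased estimates can replace the weights with no error in the law of the output. For coins with biases at most $1/6$, the local worst-case cost of this replacement is given by the Fisher information, up to a factor $\mathcal{O}(\log(2n))$ and an additive $\log D$ heads per coin. A logarithmic factor is unavoidable for the largest number of tosses.

The results have some limits. They concern finite sets and are not online: for SDE they remove the error due to estimated densities, but not the error due to a finite number of particles. The count sampler is simple to implement, whereas the constants and the polynomial running time of the waiting time sampler are far too large for practical use. We do not know whether the logarithmic factor is necessary for the total number of tosses, nor what the optimal cost is when most coins need not be tossed at all.

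\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:invariance}]
(i) For every integer $y_e\ge0$, $p_e\PP(S_e=y_e-1)=(y_e/m)\PP(S_e=y_e)$. Hence, for all $a\in\cA$ and $y\in\mathbb{N}^D$,
\begin{equation}
\label{eq:stein}
\mu_p(a)\,\PP(S+a=y)=\frac{c_a(y/m)^a}{Z(p)}\,\PP(S=y)\,.
\end{equation}
If $a\sim\mu_p$, the conditional law of $a$ given $S+a$ is thus $\mu_{(S+a)/m}$. Drawing again from this conditional law preserves $\mu_p$.

(ii) Let $g_{\kappa,e}$ be the density of $\mathrm{Gamma}(\kappa,p_e)$. Since $p_e\,g_{k_e,e}(t_e)=(k_e/t_e)\,g_{k_e+1,e}(t_e)$, the joint density of $(a,t)$ when $a\sim\mu_p$ is
\[
Z(p)^{-1}c_a(k/t)^a\prod_{e=1}^Dg_{k_e+1,e}(t_e)\,.
\]
The conditional law of $a$ given $t$ is $\mu_{k/t}$, and the conclusion follows in the same way.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Given $S$, the probability that $b$ is proposed and accepted in the evaluation of $\Phi(a)$ is $c_b((S+a)/m)^b/Z((S+\one)/m)$. This is proportional to $\mu_{(S+a)/m}(b)$, so $\Phi(a)$ has conditional law $\mu_{(S+a)/m}$. By Lemma~\ref{lem:invariance}(i), the kernel of $\Phi$ leaves $\mu_p$ invariant. A flagged map is constant because $S^b\le(S+a)^b$ for all $a$.

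Let $a^\star\sim\mu_p$ be independent of $S$. Summing \eqref{eq:stein} gives $\E[Z(S/m)f(S)]=Z(p)\E[f(S+a^\star)]$ for all $f\ge0$. The probability of a flag is therefore
\[
\E\left[\frac{Z(S/m)}{Z((S+\one)/m)}\right]=\E\left[\frac{Z(p)}{Z((S+a^\star+\one)/m)}\right]\ge\frac{Z(p)}{\E[Z((S+2\one)/m)]}=\frac{Z(p)}{Z(p+2\one/m)}\,.
\]
The inequality uses the monotonicity of $Z$ and Jensen's inequality. The last equality holds because $Z$ is affine in each coordinate and the $S_e$ are independent. As $Z$ has degree $n$, this probability is at least $\exp\{-2n/(m\pmin)\}$, which is at least $3/4$ for $m\ge7n/\pmin$.

Let $j_\star$ be the first $j$ with $2^j\ge7n/\pmin$. Then $\PP(G\ge j_\star+i)\le4^{-i}$, so $G$ is finite and \eqref{eq:cftp} applies. The event $\{G\ge j\}$ is independent of the variables of $\Phi_j$, whence
\[
\E_p[\sN_e]=\sum_{j\ge0}2^j\,\PP(G\ge j)\le2^{j_\star+1}+\sum_{i\ge1}2^{j_\star+i}4^{-i}=3\cdot2^{j_\star}\le\frac{42\,n}{\pmin}\,.
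\]
Finally, each map requires at most two draws with known weights, and $\E[G]\le j_\star+1$.
\end{proof}

The next proofs use the following consequences of \eqref{eq:param}:
\[
K_e\ge\max\{1000,20\,\sL_e(\bar z)\}\,,\qquad1000D\le s\le s_+:=43k_0D^2\,,\qquad\vartheta\le s\,,\qquad J+1\le s\,.
\]

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Assume that $\cE$ holds. We have
\begin{equation}
\label{eq:psi}
\psi_e'(v)=\frac12+\frac{K_e}2\tanh\frac v2\,,\qquad0\le\psi_e''\le\frac{K_e}4\,,\qquad|\psi_e'''|\le K_e\,,
\end{equation}
and $\psi_e''\ge K_e/5$ on $[-1/8,1/8]$. Moreover, $\nabla f_j\in[0,1]^D$ at every stage of every run.

\emph{Step 1: all the Langevin moves are accepted.} Let $x=K^{1/2}v$ and $W(x)=\cU_j(K^{-1/2}x)$. The third derivative of $F$ in a direction $u$ is the third centred moment of $\langle u,a\rangle$, which is at most $D^{3/2}|u|^3$ in absolute value. Together with \eqref{eq:psi}, this gives on the whole of $\R^D$
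\[
|\nabla W|\le\sqrt s\,,\qquad\|\nabla^2W\|\le s\,,\qquad|\nabla^3W[u,u,u]|\le2s^{3/2}|u|^3\,.
\]
The proposal is $x'=x-h\nabla W(x)+\sqrt{2h}\,\xi$, so $|x'-x|\le3\sqrt h\,s$ by \eqref{eq:E2}. The logarithm of the Metropolis--Hastings ratio equals
\[
\Big[W(x)-W(x')+\frac12\langle\nabla W(x)+\nabla W(x'),x'-x\rangle\Big]+\frac h4\Big(|\nabla W(x)|^2-|\nabla W(x')|^2\Big)\,.
\]
The bracket is the error of the trapezoidal rule, and its absolute value is at most $2s^{3/2}|x'-x|^3/12$. The absolute value of the second term is at most $hs^{3/2}|x'-x|/2$. The sum of these bounds is at most $6h^{3/2}s^{9/2}\le h^{3/2}s^5=s^{-19}$. The ratio is thus at least $1-s^{-19}$, and the move is accepted by \eqref{eq:E2}.

\emph{Step 2: all the iterates lie in $[-1/8,1/8]^D$.} Fix a run, a stage $j$ and a coordinate $e$, and let $r_0,\dots,r_R$ be the successive values of this coordinate. By Step~1,
\[
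r_{i+1}=r_i-h\beta_i+\sqrt{2h/K_e}\,\xi_e^{j,i+1}\,,\qquad\text{where}\quad\Big|\beta_i-\frac12\tanh\frac{r_i}2\Big|\le\frac1{2K_e}\,.
\]
Hence $|\beta_i|\le1$, and $\beta_i\ge\frac12\tanh\frac1{64}-\frac1{2000}\ge\frac1{160}$ whenever $r_i>1/32$. By \eqref{eq:E1}, $|r_0|\le1/32$. If $r_i>1/32$, let $l<i$ be the last index with $r_l\le1/32$. Then \eqref{eq:E3} yields
\[
r_i\le\frac1{32}+h-\frac{(i-l-1)h}{160}+\frac1{16}+\frac{(i-l)h}{160}\le\frac3{32}+2h\le\frac18\,.
\]
The lower bound is symmetric.

It follows that for $j\ge1$ and every iterate $v$ of stage $j$, the point $y^{j-1}+v$ satisfies
\[
|y^{j-1}+v-\bar z|_\infty\le|z^{j-1}-\bar z|_\infty+|\chi(v^{j-1})|_\infty+|v|_\infty\le1/2\,.
\]
On this convex set, $0\preceq\nabla^2F\preceq K/20$ by \eqref{eq:envelope}.

\emph{Step 3: contraction.} Let $|u|_K=|K^{1/2}u|$, and mark the quantities of the second run with a tilde. Put $d_j=|v^j-\tilde v^j|_K$. If $v$ and $\tilde v$ are corresponding iterates of stage $j$, one move changes their difference $\delta$ into
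\[
\delta'=(I_D-hK^{-1}\Psi)\delta+hK^{-1}\big(\nabla f_j(v)-\nabla\tilde f_j(\tilde v)\big)\,,
\]
where $\Psi$ is diagonal with entries in $[K_e/5,K_e/4]$. The first term has norm at most $(1-h/5)|\delta|_K$. At the beginning of each stage, $|\delta|_K\le\sqrt s$. Recall that $hR=s$ and put $\eta=\sqrt s\,\rme^{-3s/20}$.

For $j=0$, the difference of the gradients is $a-\tilde a$, and $|K^{-1}(a-\tilde a)|_K^2\le2\vartheta$. Iterating $R$ times gives $d_0\le\eta+5\sqrt{2\vartheta}\le\eta+8\sqrt\vartheta$.

For $j\ge1$, Step~2 shows that the difference of the gradients is
\[
\bar\Sigma\,\big(\chi(v^{j-1})-\chi(\tilde v^{j-1})+\delta\big)\,,
\]
where $\bar\Sigma$ is an average of Hessians of $F$ and $0\preceq\bar\Sigma\preceq K/20$. The term $z^{j-1}$, which carries the unknown $p$, has cancelled. Since $\|K^{-1/2}\bar\Sigma K^{-1/2}\|\le1/20$,
\[
|\delta'|_K\le\Big(1-\frac{3h}{20}\Big)|\delta|_K+\frac h{20}\,d_{j-1}\,,
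\]
and therefore $d_j\le\eta+d_{j-1}/3$.

Consequently $d_J\le8\cdot3^{-J}\sqrt\vartheta+3\eta/2$. For $b\in\cA$ we have $|K^{-1/2}b|\le\sqrt\vartheta$, so that
\[
|\langle y^J-\tilde y^J,b\rangle|\le\sqrt\vartheta\,d_J\le\frac8{200}+\frac32\,s\,\rme^{-3s/20}\le\frac1{20}\,.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:event}
The absolute constant $C_0$ can be chosen so that, for every model, every envelope and every $p\in(0,1]^D$, we have $k_0\ge500$, $\PP(\bar z\notin\cV(p))\le D^{-2}$ and $\PP(\cE)\ge3/4$.
\end{lemma}
\begin{proof}
Call a variable $\Gamma\sim\mathrm{Gamma}(\kappa,1)$ accurate if $|\log(\Gamma/\kappa)|\le1/100$. By Chernoff's bound, this fails with probability at most $2\rme^{-\kappa/30000}$. Applied to the $p_e\bar\tau_e$, this gives
\[
\PP(\bar z\notin\cV(p))\le2D\rme^{-k_0/30000}\,.
\]
Now condition on a pilot $\bar z\in\cV(p)$. Each $V_e^{j,\iota}$ may be written as the logarithm of the ratio of two independent Gamma variables, whose shapes are $k_e$ and $k_e+1$ in some order. With the $p_e\tau_e^j$, this makes $5D(J+1)\le5s^2$ Gamma variables of shape at least $k_0$. If all of them are accurate and $k_0\ge500$, then $|z_e^j-\bar z_e|$ and $|V_e^{j,\iota}|$ are at most $2/100+1/500$, so \eqref{eq:E1} holds.

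There are at most $s^{18}$ pairs $(j,i)$, and $\PP(|\xi^{j,i}|>s)\le2^{D/2}\rme^{-s^2/4}\le s^{-19}$. Hence \eqref{eq:E2} fails with probability at most $2/s\le1/1000$.

With $t=(i-l)h$, the left-hand side of \eqref{eq:E3} is the absolute value of a centred Gaussian variable with variance $2t/K_e$. Each of these at most $s^{36}$ inequalities fails with probability at most
\[
2\exp\Big\{-\frac{K_e}{4t}\Big(\frac1{16}+\frac t{160}\Big)^2\Big\}\le2\rme^{-K_e/2560}\,.
\]
Altogether, $\PP(\cE^c)\le1/1000+14\,s_+^{36}\,\rme^{-k_0/30000}$. Since $D\le\rme^{k_0/C_0}$, we have $s_+^{36}\le(43k_0)^{36}\rme^{72k_0/C_0}$. As $k_0\ge C_0\log2$, all three claims hold for $C_0$ large enough, uniformly in $D\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
\emph{Exactness.} Condition on the pilot, the common variables and the two runs in Algorithm~\ref{alg:wait}. On $\cE$, Lemma~\ref{lem:contraction} shows that $\exp\{\langle y-y^\circ,b\rangle-1/20\}\in[\rme^{-1/10},1]$. A flagged map is therefore constant. Moreover, on $\cE$, the probability that $b$ is proposed and accepted is proportional to $\mu_{\exp(y^\circ)}(b)\,\rme^{\langle y-y^\circ,b\rangle}$, hence to $\mu_{\exp(y)}(b)$. Thus $\Phi(a)$ has conditional law $\mu_{\exp(y)}$, both on $\cE$ and on its complement.

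Next, condition on the pilot only and consider the run from $a$. By \eqref{eq:gamma}, the starting point of stage $0$ has density proportional to $\rme^{-\cU_0}$. For $j\ge1$, given the previous stages, the starting point of stage $j$ has density proportional to
\[
\sum_{b\in\cA}\mu_{\exp(y^{j-1})}(b)\exp\Big\{\langle b,v\rangle-\sum_e\psi_e(v_e)\Big\}\propto\rme^{-\cU_j(v)}\,.
\]
The Langevin moves preserve these densities, and $z^j$ is independent of $v^j$ and of the previous stages. Hence $(y^0,\dots,y^J)$ has the same law as it would have without the moves. In that case, given $a^j$,
\[
\exp(y_e^j)=\frac{k_e}{\tau_e^jB_e}\,,\qquad B_e\sim\mathrm{Beta}(k_e+1-a_e^j,k_e+a_e^j)\,,
\]
where the $B_e$ and the $\tau_e^j$ are all independent. The two parameters of $B_e$ add up to the shape $K_e$ of $\tau_e^j$, so $\tau_e^jB_e\sim\mathrm{Gamma}(k_e+1-a_e^j,p_e)$. Given the pilot, the kernel of $\Phi$ is therefore the $(J+1)$-th power of the kernel of Lemma~\ref{lem:invariance}(ii). It leaves $\mu_p$ invariant, and so does its average over the pilot.

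By Lemma~\ref{lem:event}, a map is flagged with probability at least $\frac34\rme^{-1/10}\ge\frac12$. Hence \eqref{eq:cftp} applies and $\E[G+1]\le2$.

\emph{Number of tosses.} Since $\{G\ge j\}$ is independent of the variables of $\Phi_j$, the expected number of tosses is at most twice that of one map, and the same holds for the maximum over the coins. One map waits for $H_e=k_0+(J+1)K_e$ heads of coin $e$, which takes $\E[H_e]/p_e$ tosses on average. We have
\[
K_e\le C(\sL_e(\bar z)+\log D)\,,\qquad J+1\le C\log(2+\vartheta)\le C\log(2n)\,.
\]
In particular $H_e\le CD^2$, so the event $\{\bar z\notin\cV(p)\}$ contributes at most $C$ to $\E[H_e]$. This proves \eqref{eq:total}.

If $\sL=\lambda\one$, all the $K_e$ are equal and $H_e\le CK_e\log(2+n/K_e)$. The function $x\mapsto x\log(2+n/x)$ is increasing, so $\E[H_e]\le C\lambda_D\log(2+n/\lambda_D)$. This is the first bound in \eqref{eq:scalar}. For the second, the number $T$ of tosses needed for one head of any coin is stochastically smaller than $1+E/\pmin$, with $E$ standard exponential. Thus $\E[\rme^{\pmin T/2}]\le4$. If $T_e$ is the number of tosses needed for $H\ge k_0$ heads of coin $e$, Jensen's inequality gives
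\[
\E\big[\max_eT_e\big]\le\frac2{\pmin}\log\big(D\,4^H\big)\le\frac{CH}{\pmin}\,.
\]
It remains to apply this to the pilot and, conditionally on the pilot, to the common variables.

\emph{Running time.} Each map evaluates $\sL$ once, checks $\mathcal{O}(s^{36})$ inequalities, and requires at most two runs of at most $s^{18}$ moves. Each move uses $\mathcal{O}(D)$ evaluations of $Z$, and $s\le s_+\le CD^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:CR}]
Let $p'\in(0,1)^D$. The output is a function of the internal randomness of the sampler and of the sequence of tosses, which is almost surely finite under both $p$ and $p'$. If $H_e$ is the number of heads of coin $e$, the log-likelihood ratio of these data is
\[
\sum_e\Big\{H_e\log\frac{p_e}{p'_e}+(\sN_e-H_e)\log\frac{1-p_e}{1-p'_e}\Big\}\,.
\]
By Wald's identity, $\E_p[H_e]=p_e\E_p[\sN_e]$. The data processing inequality then gives
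\[
\mathrm{KL}(\mu_p\,\|\,\mu_{p'})\le\sum_e\E_p[\sN_e]\,\mathrm{KL}\big(\mathrm{Ber}(p_e)\,\|\,\mathrm{Ber}(p'_e)\big)\,.
\]
Take $p'_e=p_e\rme^{tu_e}$ with $u\in\R^D$, and let $t\to0$. The left-hand side is $t^2u^\top\Sigma(p)u/2+o(t^2)$, and the divergence of index $e$ on the right is $t^2u_e^2p_e/(2(1-p_e))+o(t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $z\in\cV(p)$ and $|y-z|_\infty\le1/2$, then $\rme^y\in\cB(p)$.

(i) Use the envelope $\lambda(z)\one$ with $\lambda(z)=\max\{1,\sup_{|y-z|_\infty\le1/2}\|\nabla^2F(y)\|\}$. Then $\lambda_D\le1+\cI_D(p)\le C\,\cI_D(p)$. The claim follows from \eqref{eq:scalar} and the monotonicity of $x\mapsto x\log(2+n/x)$.

(ii) For $w\in\cB(p)$, we have $w_e\le1/2$, so Lemma~\ref{lem:CR} gives $\|\Sigma(w)\|\le2\max_ew_e\E_w[\sN_e]$.

(iii) Let $\sL(z)$ minimize $\sum_eL_e\rme^{-z_e}$ over the vectors $L\in\{1,\dots,2n\}^D$ which satisfy \eqref{eq:envelope} at $z$, ties being broken in a fixed order. This finite set contains $n\one$, and $\sL$ is measurable. Let $m_e=\sup_{w\in\cB(p)}\E_w[\sN'_e]$, which may be assumed finite. By Lemma~\ref{lem:CR}, $\Sigma(w)\preceq\diag(6p_em_e)$ on $\cB(p)$.

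Put $L_e=\min\{2n,1+\lfloor12p_em_e\rfloor\}$. Write $u\in\R^D$ as $u'+u''$, where $u'$ is supported on $\{e:L_e<2n\}$ and $u''$ on the complement. For $w\in\cB(p)$,
\[
u^\top\Sigma(w)u\le2u'^\top\Sigma(w)u'+2u''^\top\Sigma(w)u''\le\sum_e12p_em_e(u'_e)^2+2n|u''|^2\le\sum_eL_eu_e^2\,.
\]
Thus $L$ is admissible at every $z\in\cV(p)$, and for such $z$,
\[
\sum_e\frac{\sL_e(z)}{p_e}\le\rme^{1/50}\sum_e\frac{L_e}{p_e}\le\rme^{1/50}\sum_e\Big(12m_e+\frac1{p_e}\Big)\,.
\]
The conclusion follows from \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
The proof uses two priors with matching moments, as in \cite{LNS}. The output of the sampler distinguishes them, while a small number of tosses does not.

Let $\Theta$ be the supremum to be bounded, assumed finite. Lemma~\ref{lem:CR} at $p^\circ$ gives $\Theta\ge2\ell$, so we may assume that $M\ge10\,\rme^{14}$. Let $r$ be the largest odd integer such that $10\,\rme^{14r}\le M$. Then $M\le\rme^{45r}$.

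Let $m=\lceil4\Theta\rceil\le5\Theta$. Run the sampler on a table containing $m$ tosses of each coin, and return a fixed state if it asks for more. By Markov's inequality, for every $w\in\cB(p^\circ)$ the law of the result is within $1/4$ of $\mu_w$ in total variation.

For $t\in[-1/2,1/2]^M$, give bias $\rme^{t_i/\ell}/6$ to the coins of the first lane of block $i$, and bias $1/6$ to those of the second lane. These weights belong to $\cB(p^\circ)$. Under the target, the blocks are independent and block $i$ selects its first lane with probability $\sigma(t_i)$, where $\sigma(t)=1/(1+\rme^{-t})$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-r}\binom rj$ at $1/2-j/r$, for the even and the odd $j\in\{0,\dots,r\}$ respectively. For every smooth $f$,
\begin{equation}
\label{eq:difference}
\pi_0f-\pi_1f=2^{1-r}\int_{[-\frac1{2r},\frac1{2r}]^r}f^{(r)}(u_1+\dots+u_r)\,\rmd u\,.
\end{equation}

\emph{The outputs are far apart.} As $r$ is odd, \eqref{eq:difference} equals $\pm2\sin^r(\omega/(2r))$ for $f(t)=\sin(\omega t)$, with a sign that does not depend on $\omega$. The classical formula
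\[
\sigma(t)-\frac12=\frac12\tanh\frac t2=\int_0^\infty\frac{\sin(\omega t)}{\sinh(\pi\omega)}\,\rmd\omega
\]
then gives
\[
g:=|\pi_0\sigma-\pi_1\sigma|=2\left|\int_0^\infty\frac{\sin^r(\omega/(2r))}{\sinh(\pi\omega)}\,\rmd\omega\right|\,.
\]
The integrand is nonnegative on $(0,2\pi r]$. On $[r,r+1]$ it is at least $2\sin^r(1/2)\,\rme^{-\pi(r+1)}\ge2\rme^{-\pi-4r}$. The integral of its absolute value over $[2\pi r,\infty)$ is at most $\rme^{-2\pi^2r}\le\rme^{-\pi-4r}$. Hence $g\ge2\rme^{-\pi-4r}\ge\rme^{-7r}$, and $Mg^2\ge10$.

When $t$ is drawn from $\pi_0^{\otimes M}$ or from $\pi_1^{\otimes M}$, the lane choices under the target are i.i.d.\ Bernoulli variables, with means which differ by $g$ between the two cases. By Chebyshev's inequality, the test based on their average has both error probabilities at most $1/(Mg^2)\le1/10$. The two mixtures of targets are therefore at distance at least $4/5$ in total variation. It follows that the two mixture laws of the table are at distance at least $4/5-2\cdot1/4=3/10$.

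\emph{The tables are close unless $m$ is large.} Let $P_t$ be the law of the $m\ell$ tosses of a first lane, whose bias is $u=\rme^{t/\ell}/6$. As a vector indexed by $\{0,1\}^{m\ell}$, it extends to an entire function of $t\in\mathbb{C}$, with $\ell^1$ norm
\[
\|P_t\|_1=(|u|+|1-u|)^{m\ell}\,.
\]
Let $\varrho=\rme^{47}$ and $|t|\le\varrho+1$. If $\ell\ge\varrho+1$, then $|u|\le1/2$. With $\varphi=\operatorname{Im}(t)/\ell$, we have $|1-u|^2\le(1-|u|)^2+|u|\varphi^2$, so that $|u|+|1-u|\le1+\varphi^2/2$. If $\ell<\varrho+1$, both $\ell$ and $|u|+|1-u|$ are bounded by absolute constants. In either case $|u|+|1-u|\le\exp(C_1/\ell^2)$ for an absolute constant $C_1$, and $\|P_t\|_1\le\exp(C_1m/\ell)$.

By Cauchy's formula, $\|P_t^{(r)}\|_1\le r!\,\varrho^{-r}\exp(C_1m/\ell)$ for $t\in[-1/2,1/2]$. Since $r!\le r^r$, \eqref{eq:difference} gives $\|\pi_0P-\pi_1P\|_1\le\varrho^{-r}\exp(C_1m/\ell)$. Under both mixtures the blocks of the table are independent, and the second lanes have the same law. Therefore
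\[
\frac3{10}\le\frac M2\,\varrho^{-r}\rme^{C_1m/\ell}\le\frac12\,\rme^{-2r+C_1m/\ell}\,.
\]
This yields $C_1m/\ell\ge r\ge(\log M)/45$, and the result follows from $m\le5\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Write $\varepsilon=\varepsilon(w)$. Under $\mu_w$, the sequence $(I_k)$ is a Markov chain with transitions $M_k(i,j)\propto Q_k(i,j)\beta_{k+1}(j)$, for some positive functions $\beta_{k+1}$. Then
\[
\frac{M_k(i,j)}{M_k(1,j)}=\frac{\sum_{j'}Q_k(i,j)Q_k(1,j')\beta_{k+1}(j')}{\sum_{j'}Q_k(i,j')Q_k(1,j)\beta_{k+1}(j')}\ge\varepsilon\,,
\]
so $M_k(i,\cdot)=\varepsilon M_k(1,\cdot)+(1-\varepsilon)M'_k(i,\cdot)$ for a Markov kernel $M'_k$. If $\E[f(I_{k+1})]=0$,
\[
\Var\big(M_kf(I_k)\big)\le(1-\varepsilon)^2\,\E\big[M'_k(f^2)(I_k)\big]\le(1-\varepsilon)\Var\big(f(I_{k+1})\big)\,.
\]
For $u\in\R^D$, we have $\langle u,a\rangle=\sum_k\zeta_k$ with $\zeta_k=u_{(k,I_k,I_{k+1})}$. By the last inequality and the Markov property, the correlation of $\zeta_k$ and $\zeta_l$ is at most $(1-\varepsilon)^{(l-k-1)/2}$ in absolute value for $k<l$. Since $\sum_k\Var(\zeta_k)\le|u|^2$,
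\[
u^\top\Sigma(w)u\le\Big(1+\frac2{1-\sqrt{1-\varepsilon}}\Big)\sum_k\Var(\zeta_k)\le\frac5\varepsilon\,|u|^2\,.\qedhere
\]
\end{proof}

\end{document}
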